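\documentclass[11pt,reqno,oneside]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Optimal Actuator Locations of the Minimum Norm Controls\\ for Stochastic Heat Equations Need Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Yang and Zhong (arXiv:1710.06079) states that the cost of approximately controlling a stochastic heat equation attains its minimum among actuator sets of prescribed measure. We show that this statement is false. For every time horizon, tolerance, volume fraction and bounded deterministic noise coefficient, it fails on every sufficiently long interval, for a ball of initial data. We also give short proofs of the two other theorems of that paper, on bounded $C^2$ domains and for bounded adapted noise coefficients independent of the space variable. These describe the minimum norm control and characterize relaxed optimal locations as Nash equilibria. In the same generality, the relaxed and classical problems have equal values.
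\end{abstract}

\section{Introduction}

Let $w$ be a scalar Wiener process on a probability space $(\Omega,\cF,\bP)$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$. Let $T>0$, and let $D\subset\R^d$ be a bounded connected open set of class $C^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, and $|G|$ for the Lebesgue measure of a set $G$. The Hilbert spaces of final states and of adapted square integrable controls are
\[
X=L^2(\Omega,\cF_T,\bP;L^2(D)),\qquad U=L^2_\cF(0,T;L^2(D)).
\]
Let $A$ be the Laplacian with domain $\cD(A)=H^2(D)\cap H^1_0(D)$, and let $S(t)=e^{tA}$.

For a measurable set $G\subseteq D$ with $|G|>0$ and a bounded adapted real process $a$, the controlled equation is
\begin{equation}\label{eq:main}
\begin{cases}
dy=Ay\,dt+\chi_Gu(t)\,dt+a(t)y\,dw(t),\quad t\in(0,T),\\
y(0)=y_0.
\end{cases}
\end{equation}
Since $\cF_0$ is trivial, the initial datum is an element of $L^2(D)$. The system is \emph{approximately controllable} at time $T$ if, for each $y_0$, the states $y(T)$ with $u\in U$ are dense in $X$. Given $\e>0$, a control is \emph{admissible} if $\|y(T)\|_X\le\e$. A \emph{minimum norm control} is a minimizer in
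\begin{equation}\label{eq:N}
N_\e(G)=\inf\{\|u\|_U^2\mid u\text{ is admissible}\}.
\end{equation}
This is the setting of Yang and Zhong \cite{YZ}. They define admissibility by $\E\|y(T)\|^2\le\e$, but their functional and proofs use the convention above. The two conventions differ only by renaming $\e$.

For $\eta\in X$, let $z(\cdot;\eta)$ be the first component of the solution of the backward equation
\begin{equation}\label{eq:dual}
dz=-Az\,dt-a(t)Z\,dt+Z\,dw(t),\qquad z(T)=\eta,
\end{equation}
and put
\begin{equation}\label{eq:J}
\cJ_\e(\eta)=\frac12\|\chi_Gz(\cdot;\eta)\|_U^2+\e\|\eta\|_X+\E(y_0,z(0;\eta)).
\end{equation}
We first give a short proof of \cite[Theorem 1.1]{YZ}, in the following form.

\begin{theorem}\label{thm:control}
System \eqref{eq:main} is approximately controllable at time $T$. The functional $\cJ_\e$ has a unique minimizer $\eta^*$, and $u^*=\chi_Gz(\cdot;\eta^*)$ is the unique minimum norm control. It satisfies
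\[
\|u^*\|_U^2\le C\min\{\|y_0\|^2,\ \e^{-2}\|y_0\|^4\},
\]
with $C$ independent of $y_0$ and $\e$.
\end{theorem}

Controllability of \eqref{eq:main} was established by L\"u \cite{Lu} for open sets $G$. Yang and Zhong \cite{YZ16} proved an observability inequality for \eqref{eq:dual} from measurable sets, and \cite{YZ} rests on that inequality. For analytic space-dependent noise on the torus, see the recent paper \cite{LW}. Our proof needs no stochastic observability inequality. A deterministic one, from \cite{AEWZ}, is used for the bound on $u^*$ and nowhere else.

We turn to the choice of $G$. For $\alpha\in(0,1)$, let $\cW$ be the family of measurable sets $G\subseteq D$ with $|G|=\alpha|D|$. The \emph{classical optimal actuator location problem} asks for $G^*\in\cW$ with
\begin{equation}\label{eq:location}
N_\e(G^*)=\inf_{G\in\cW}N_\e(G).
\end{equation}
The main theorem of \cite{YZ}, Theorem 1.2 there, asserts that such a set always exists. \emph{That theorem is false as stated, so it has no proof at full strength, simpler or otherwise.} Our main result is a counterexample.

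\begin{theorem}\label{thm:counter}
Let $T,\e>0$, $\alpha\in(0,1)$ and $1<\kappa<1+\alpha$, and let $a\in L^\infty(0,T)$ be deterministic. There is $L_0$ such that problem \eqref{eq:location} has no solution whenever $D=(0,L)$ with $L\ge L_0$ and
\begin{equation}\label{eq:data}
\|y_0-\kappa\gamma\|\le\gamma,\qquad\text{where}\quad
\gamma=\frac{\e}{\sqrt L}\exp\Big(-\frac12\int_0^Ta(t)^2\,dt\Big).
\end{equation}
\end{theorem}

For example, one may take $T=\e=1$, $a=0$, $\alpha=1/2$ and the constant datum $y_0=\frac54L^{-1/2}$, with $L$ large. Since \eqref{eq:data} defines a ball, the assertion of \cite{YZ} cannot be saved by restricting it to generic initial data. We make no nonexistence claim for other domains or for random $a$.

The gap in \cite{YZ} concerns a level set. A relaxed optimal density equals $1$ where a certain function $H$ exceeds a threshold $c$, and equals $0$ where $H<c$. Section 4 of \cite{YZ} proves this and concludes that the density is an indicator function, without determining it on $\{H=c\}$. In our example this level set contains an interval, on which the density lies strictly between $0$ and $1$. What remains true in general is collected in Theorem \ref{thm:relaxed}.

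The closest earlier work is that of M\"unch and Periago \cite{MP}. They relaxed the corresponding deterministic problem in one dimension and gave numerical evidence that it is ill-posed; see also \cite[Section 1.2]{PTZ}. We know of no earlier proof of nonexistence for \eqref{eq:location}. The game formulation comes from \cite{GXY,YZ16,YZ}. The mechanism behind our example is that $H-c$ behaves like a small solution of $p''''+\operatorname{sign}p=0$, and such solutions vanish on intervals. This phenomenon is known from Fuller's problem and related equations \cite{BM}, and we detect it by the weighted energy method of Bernis \cite{Be}.

Section \ref{sec:2} constructs the minimum norm control and proves Theorem \ref{thm:control}. Section \ref{sec:3} treats the relaxed problem. Section \ref{sec:4} proves Theorem \ref{thm:counter}.

\section{Construction of the minimum norm control}\label{sec:2}

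We treat sets and densities together. Let $\theta\in L^\infty(D;[0,1])$ be nonzero. Replace $\chi_G$ by $\sqrt\theta$ in \eqref{eq:main} and \eqref{eq:J}, and write $N_\e(\theta)$ and $\cJ_\e(\eta;\theta)$ for the resulting cost and functional. Thus $N_\e(\chi_G)=N_\e(G)$.

We use the standard exponential change of unknown. Let
\[
M_t=\exp\Big(\int_0^ta\,dw-\frac12\int_0^ta^2\,ds\Big).
\]
Then $\E[(M_t/M_s)^2\mid\cF_s]\le e^{T\|a\|_\infty^2}$ for $s\le t\le T$. By It\^o's formula, $y/M$ solves the heat equation with source $\sqrt\theta\,u/M$. Hence $y(T)=f+B_\theta u$, where
\[
f=M_TS(T)y_0,\qquad B_\theta u=\int_0^T\frac{M_T}{M_t}S(T-t)\sqrt\theta\,u(t)\,dt.
\]
The operators $B_\theta:U\to X$ are bounded uniformly in $\theta$. Similarly, $d(Mz)=-A(Mz)\,dt+M(Z+az)\,dw$, so that
\begin{equation}\label{eq:z}
z(t;\eta)=M_t^{-1}S(T-t)\E[M_T\eta\mid\cF_t].
\end{equation}
It follows that
\[
B_\theta^*\eta=\sqrt\theta\,z(\cdot;\eta),\qquad
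\cJ_\e(\eta;\theta)=\tfrac12\|B_\theta^*\eta\|_U^2+\e\|\eta\|_X+\langle f,\eta\rangle_X.
\]

\begin{lemma}\label{lem:inj}
The operator $B_\theta^*$ is injective.
\end{lemma}

\begin{proof}
Suppose $\sqrt\theta\,z(\cdot;\eta)=0$. For $t<T$, every function in the range of $S(T-t)$ is real analytic in $D$, so it is zero if it vanishes on a set of positive measure. Also, $S(T-t)$ is injective. By \eqref{eq:z}, $\E[M_T\eta\mid\cF_t]=0$ for almost every $t<T$. The Brownian filtration is left continuous, so martingale convergence as $t\uparrow T$ gives $M_T\eta=0$.
\end{proof}

For $\lambda\ge0$, set
\[
\Lambda_\theta=B_\theta B_\theta^*,\qquad r(\lambda,\theta)=(I+\lambda\Lambda_\theta)^{-1}f.
\]
The operator $\Lambda_\theta$ is self-adjoint, nonnegative and injective. If $f\ne0$, the spectral theorem shows that $\lambda\mapsto\|r(\lambda,\theta)\|_X$ is continuous and decreases strictly from $\|f\|_X$ to $0$. When $\|f\|_X>\e$, let $\lambda_\theta>0$ be the unique point at which this norm equals $\e$. When $\|f\|_X\le\e$, let $\lambda_\theta=0$. In both cases define
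\[
\eta_\theta=-\lambda_\theta\,r(\lambda_\theta,\theta),\qquad u_\theta=B_\theta^*\eta_\theta.
\]
The next lemma is the usual duality for approximate controls \cite{Li,FPZ}, written with the resolvent as in \cite{BaM}.

\begin{lemma}\label{lem:dual}
The control $u_\theta$ is the unique minimum norm control, $\eta_\theta$ is the unique minimizer of $\cJ_\e(\cdot;\theta)$, and
\[
N_\e(\theta)=\|u_\theta\|_U^2=-2\cJ_\e(\eta_\theta;\theta).
\]
\end{lemma}

\begin{proof}
For all $u\in U$ and $\eta\in X$,
\begin{equation}\label{eq:square}
\tfrac12\|u\|_U^2+\cJ_\e(\eta;\theta)
=\tfrac12\|u-B_\theta^*\eta\|_U^2+\big[\e\|\eta\|_X+\langle f+B_\theta u,\eta\rangle_X\big].
\end{equation}
The bracket is nonnegative if $u$ is admissible. Since $f+B_\theta u_\theta=r(\lambda_\theta,\theta)$, the control $u_\theta$ is admissible and the right side of \eqref{eq:square} vanishes at $(u_\theta,\eta_\theta)$. So both are minimizers, with the stated values. For any pair of minimizers $(u,\eta)$, the right side also vanishes at $(u,\eta_\theta)$ and at $(u_\theta,\eta)$. This gives $u=u_\theta=B_\theta^*\eta$, and Lemma \ref{lem:inj} gives $\eta=\eta_\theta$.
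\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
Take $\theta=\chi_G$. By Lemma \ref{lem:inj}, $B_\theta$ has dense range, which is approximate controllability. Lemma \ref{lem:dual} gives the other assertions, except for the bound.

For the bound we use the deterministic inequality
\[
\|S(T)\psi\|^2\le C\int_0^T\|\chi_GS(t)\psi\|^2\,dt,\qquad\psi\in L^2(D),
\]
valid for a bounded $C^2$ domain and a set $G$ of positive measure \cite[Theorems 1 and 3]{AEWZ}. Equivalently, there is a deterministic $u_0$ with $\|u_0\|_U^2\le C\|y_0\|^2$ and
\[
S(T)y_0+\int_0^TS(T-t)\chi_Gu_0(t)\,dt=0.
\]
The adapted control $Mu_0$ steers \eqref{eq:main} to zero, so $N_\e(G)\le C\|y_0\|^2$. Finally, $N_\e(G)=0$ unless $\e^2<\|f\|_X^2\le C\|y_0\|^2$. Hence also $N_\e(G)\le C\e^{-2}\|y_0\|^4$.
\end{proof}

\section{The relaxed actuator location problem}\label{sec:3}

The relaxed problem is to minimize $N_\e$ over
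\[
\Theta=\Big\{\theta\in L^\infty(D;[0,1])\ \Big|\ \int_D\theta\,dx=\alpha|D|\Big\}.
\]
In the weak$^*$ topology this convex set is compact and metrizable. The functions $\chi_G$ with $G\in\cW$ are dense in it: partition $D$ into cells of small diameter, and on each cell replace $\theta$ by an indicator function with the same integral. Put
\[
H_\theta(x)=\int_0^T\E|z(t,x;\eta_\theta)|^2\,dt,
\]
so that $H_\theta\in L^1(D)$ and $N_\e(\theta)=\int_D\theta H_\theta\,dx$.

\begin{theorem}\label{thm:relaxed}
The relaxed problem has a solution, and
\begin{equation}\label{eq:nogap}
\min_{\theta\in\Theta}N_\e(\theta)=\inf_{G\in\cW}N_\e(G).
\end{equation}
For $\theta\in\Theta$ the following are equivalent.
\begin{enumerate}
\item[(a)] The density $\theta$ minimizes $N_\e$ over $\Theta$.
\item[(b)] $\int_D\sigma H_\theta\,dx\le\int_D\theta H_\theta\,dx$ for all $\sigma\in\Theta$.
\item[(c)] There is $\eta^*\in X$ such that $(\theta,\eta^*)$ is a Nash equilibrium, that is,
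\[
\cJ_\e(\eta^*;\sigma)\le\cJ_\e(\eta^*;\theta)\le\cJ_\e(\eta;\theta)\qquad\text{for all }\sigma\in\Theta,\ \eta\in X.
\]
\item[(d)] There is $c\in\R$ such that $\theta=1$ a.e.\ on $\{H_\theta>c\}$ and $\theta=0$ a.e.\ on $\{H_\theta<c\}$.
\end{enumerate}
In particular, $G\in\cW$ solves \eqref{eq:location} if and only if $\chi_G$ is a relaxed minimizer. Such a set exists if (d) holds for some $\theta\in\Theta$ with $|\{H_\theta=c\}|=0$.
\end{theorem}

The following continuity property takes the place of the minimax theorem used in \cite{YZ}.

\begin{lemma}\label{lem:cont}
The maps $\theta\mapsto\eta_\theta\in X$, $\theta\mapsto H_\theta\in L^1(D)$ and $\theta\mapsto N_\e(\theta)$ are continuous on $\Theta$, from the weak$^*$ topology to the norm topology.
\end{lemma}

\begin{proof}
All three maps vanish if $\|f\|_X\le\e$, so assume $\|f\|_X>\e$. Let $\theta_n\to\theta$ weakly$^*$. For fixed $\eta\in X$,
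\[
(\Lambda_{\theta_n}-\Lambda_\theta)\eta=\int_0^T\frac{M_T}{M_t}S(T-t)\big[(\theta_n-\theta)z(t;\eta)\big]\,dt.
\]
Since $S(T-t)$ is compact for $t<T$, the integrand tends to zero in $L^2(D)$ for almost every $(t,\omega)$. Its norm is at most $(M_T/M_t)\|z(t;\eta)\|$, which is square integrable on $(0,T)\times\Omega$. So $\Lambda_{\theta_n}\eta\to\Lambda_\theta\eta$ in $X$. For each $\lambda\ge0$, the resolvent identity now gives
\[
\|r(\lambda,\theta_n)-r(\lambda,\theta)\|_X\le\lambda\|(\Lambda_{\theta_n}-\Lambda_\theta)r(\lambda,\theta)\|_X\to0.
\]
Apply this on either side of $\lambda_\theta$. Strict monotonicity yields $\lambda_{\theta_n}\to\lambda_\theta$. As $r$ is Lipschitz in $\lambda$, uniformly in $\theta$, we get $\eta_{\theta_n}\to\eta_\theta$. Then $z(\cdot;\eta_{\theta_n})\to z(\cdot;\eta_\theta)$ in $U$. Hence $H_{\theta_n}\to H_\theta$ in $L^1(D)$ and $\int_D\theta_nH_{\theta_n}\,dx\to\int_D\theta H_\theta\,dx$.
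\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relaxed}]
Existence and \eqref{eq:nogap} follow from Lemma \ref{lem:cont}, compactness and density. By Lemma \ref{lem:dual}, for all $\theta,\sigma\in\Theta$,
\begin{equation}\label{eq:subgrad}
N_\e(\sigma)\ge-2\cJ_\e(\eta_\theta;\sigma)=N_\e(\theta)+\int_D(\theta-\sigma)H_\theta\,dx.
\end{equation}
Thus (b) implies (a). The converse is Danskin's argument \cite{Da}. Assume (a), and put $\theta_\tau=\theta+\tau(\sigma-\theta)$ for $0<\tau\le1$. By \eqref{eq:subgrad},
\[
0\ge N_\e(\theta)-N_\e(\theta_\tau)\ge\tau\int_D(\sigma-\theta)H_{\theta_\tau}\,dx.
\]
Dividing by $\tau$ and letting $\tau\to0$ gives (b).

The second inequality in (c) says that $\eta^*=\eta_\theta$, and the first is then (b). Finally, for every $c\in\R$ and $\sigma\in\Theta$,
\[
\int_D\sigma H_\theta\,dx\le c\alpha|D|+\int_D(H_\theta-c)_+\,dx.
\]
Equality holds exactly when $\sigma=1$ a.e.\ on $\{H_\theta>c\}$ and $\sigma=0$ a.e.\ on $\{H_\theta<c\}$. So (d) implies (b). If $c$ is chosen with $|\{H_\theta>c\}|\le\alpha|D|\le|\{H_\theta\ge c\}|$, then some $\sigma\in\Theta$ gives equality. So (b) implies (d).
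\end{proof}

\begin{remark}
By Lemma \ref{lem:cont} and compactness, all the $\eta_\theta$ lie in one ball of $X$, and this ball may replace $X$ in (c). With $\beta=\sqrt\theta$, we recover \cite[Theorem 3.1]{YZ}.
\end{remark}

\section{Nonexistence of a classical optimal actuator location}\label{sec:4}

By Theorem \ref{thm:relaxed}, it suffices to show that no relaxed minimizer is an indicator function. We will prove that $H_\theta$ is constant on an interval, and that $\theta$ is close to $\alpha$ there. The first fact comes from the following lemma, a simple instance of the energy method of \cite{Be}.

\begin{lemma}\label{lem:core}
For $b,\delta>0$ there is $\mu>0$ with the following property. If $p\in W^{4,\infty}(-2,2)$ satisfies
\begin{equation}\label{eq:core}
|p|\le\mu,\qquad|p''''|\le b,\qquad pp''''\le-\delta|p|\qquad\text{a.e.},
\end{equation}
then $p(0)=0$.
\end{lemma}

\begin{proof}
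Let $\mu\le1$. Constants in this proof depend only on $b$ and $\delta$. Multiply the identity
\[
(p'')^2-pp''''=\tfrac12(p^2)''''-2(pp'')''
\]
by $\zeta=(4-x^2)^4$ and integrate by parts over $(-2,2)$. This gives
\[
\int\zeta\big((p'')^2+\delta|p|\big)
\le\int\big(\tfrac12\zeta''''p^2-2\zeta''pp''\big)
\le\int\zeta(p'')^2+\int\Big(\tfrac12\zeta''''+\frac{(\zeta'')^2}{\zeta}\Big)p^2.
\]
The function $(\zeta'')^2/\zeta$ is bounded, so $\int_{-1}^1|p|\le C\mu^2$.

On an interval $I\subset[-1,1]$ of length $\ell$, the function $p$ is within $b\ell^4$ of a cubic polynomial. By equivalence of norms on cubics,
\[
\sup_I|p|\le C\Big(\ell^{-1}\int_I|p|+\ell^4\Big).
\]
Taking $\ell=\mu^{2/5}$ gives $\sup_{[-1,1]}|p|\le C\mu^{8/5}$. Fix $\mu$ so small that this is at most $\mu/16$. Then $x\mapsto16p(x/2)$ again satisfies \eqref{eq:core}. By iteration, $|p(0)|\le16^{-j}\mu$ for every $j$.
\end{proof}

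\begin{proof}[Proof of Theorem \ref{thm:counter}]
Put
\[
\rho(s)=\exp\int_{T-s}^Ta(t)^2\,dt,\qquad R=\int_0^T\rho(s)\,ds.
\]
The function $\rho$ is Lipschitz and nondecreasing, with $\rho(0)=1$. We denote its derivative by $\dot\rho$ and reserve primes for derivatives in $x$. Dividing $y_0$ and $\e$ by $\gamma$ divides all costs by $\gamma^2$. We may therefore assume
\[
\|y_0-\kappa\|\le1,\qquad\e^2=\rho(T)L.
\]

Take any sequence $L_n\to\infty$, any such data on $(0,L_n)$, and any relaxed minimizers $\theta_n$. We show that, along a subsequence, there are intervals $I_n\subset(0,L_n)$ of length $2$ with
\begin{equation}\label{eq:goal}
\|\theta_n-\alpha\|_{L^\infty(I_n)}\to0.
\end{equation}
This proves the theorem: if it failed, Theorem \ref{thm:relaxed} would allow us to choose every $\theta_n$ to be an indicator function. We drop the index $n$, take it large, and pass to subsequences freely. Constants $C$ do not depend on $n$.

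Extend $\theta$ to $\R$ by even reflections at $0$ and $L$, and extend the functions on which $S(s)$ acts by odd reflections. Then $S(s)$ is convolution with
\[
g_s(x)=(4\pi s)^{-1/2}e^{-x^2/(4s)}.
\]
Odd extension commutes with multiplication by $\theta$ and, on $\cD(A)$, with taking two derivatives. Write $F=S(T)y_0$. Gaussian decay gives
\begin{equation}\label{eq:F}
\sup_{0\le s\le T}\|S(s)1-1\|\le C,\qquad\|F-\kappa\|\le C,\qquad\|F\|_{W^{3,\infty}(\R)}\le C.
\end{equation}
Indeed, for $x\in D$ the number $|S(s)1(x)-1|$ is at most twice the integral of $g_T$ over $\{|\xi|\ge\operatorname{dist}(x,\partial D)\}$. This proves the first bound, and the second follows. The third holds because the extension of $y_0$ is uniformly bounded in $L^1$ on unit intervals.

\medskip\noindent
\emph{Step 1. The optimality system is deterministic.}
By \eqref{eq:F} and $\kappa>1$, we have $\|f\|_X^2=\rho(T)\|F\|^2>\e^2$. So $\lambda:=\lambda_\theta$ is positive. Define
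\[
K=\int_0^T\rho(s)S(s)\theta S(s)\,ds.
\]
This operator is self-adjoint and nonnegative on $L^2(D)$. Its norm is at most $R$ on both $L^2(D)$ and $L^\infty(D)$. Since $a$ is deterministic, $\E[M_T^2\mid\cF_t]=\rho(T-t)M_t^2$. For $\psi\in L^2(D)$, formula \eqref{eq:z} therefore gives
\[
z(t;M_T\psi)=\rho(T-t)M_tS(T-t)\psi,\qquad\Lambda_\theta(M_T\psi)=M_TK\psi.
\]
Hence $r(\lambda,\theta)=M_Tv$, where $v\in L^2(D)$ satisfies
\begin{equation}\label{eq:v}
v+\lambda Kv=F,\qquad\|v\|^2=L.
\end{equation}
Using $\rho(T-t)\E M_t^2=\rho(T)$, we also obtain
\[
H_\theta=\lambda^2\rho(T)\,h,\qquad\text{where}\quad h=\int_0^T\rho(s)\varphi(s)^2\,ds,\quad\varphi(s)=S(s)v.
\]
Thus conditions (b) and (d) of Theorem \ref{thm:relaxed} hold with $h$ in place of $H_\theta$.

\medskip\noindent
\emph{Step 2. The function $v$ is close to $1$ on average.}
We claim that
\begin{equation}\label{eq:mean}
\frac{\|v-1\|^2}{L}\to0,\qquad\lambda\to\lambda_0:=\frac{\kappa-1}{\alpha R}.
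\end{equation}
We may assume that $(v,1)/L\to m\in[-1,1]$ and $(Kv,v)/L\to q\in[0,R]$. Condition (b) with the constant density $\sigma=\alpha$ gives
\[
(Kv,v)=\int_D\theta h\,dx\ge\alpha\int_0^T\rho(s)\|S(s)v\|^2\,ds\ge\frac\alpha L\int_0^T\rho(s)(v,S(s)1)^2\,ds.
\]
By \eqref{eq:F}, it follows that $q\ge\alpha Rm^2$.

Pairing \eqref{eq:v} with $v$ gives $\lambda(Kv,v)/L\to\kappa m-1$. So $m\ge1/\kappa$, $q>0$, and $\lambda$ tends to $\bar\lambda=(\kappa m-1)/q$. Next pair \eqref{eq:v} with $1$, and use $(Kv,1)^2\le(Kv,v)(K1,1)$ and $(K1,1)\le\alpha RL$. In the limit,
\[
\kappa-m\le\bar\lambda\sqrt{\alpha Rq}\le\frac{\bar\lambda q}{m}=\kappa-\frac1m.
\]
As $0<m\le1$, this forces $m=1$ and equality throughout. Hence $q=\alpha R$ and $\bar\lambda=\lambda_0$. Also $\|v-1\|^2/L\to2-2m=0$, which proves \eqref{eq:mean}.

\medskip\noindent
\emph{Step 3. A uniform bound on $v''$.}
Put
\[
Q=\rho(T)S(T)\theta S(T)-\int_0^T\dot\rho(s)S(s)\theta S(s)\,ds.
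\]
For $\psi,\xi\in\cD(A)$, integration by parts in $s$ gives
\[
(K\psi,A\xi)+(KA\psi,\xi)=\int_0^T\rho(s)\frac{d}{ds}\big(\theta S(s)\psi,S(s)\xi\big)\,ds=(Q\psi-\theta\psi,\xi).
\]
Since $A$ is self-adjoint, $K$ preserves $\cD(A)$ and satisfies the Lyapunov identity
\begin{equation}\label{eq:lyap}
(K\psi)''=-K(\psi'')-\theta\psi+Q\psi.
\end{equation}
In particular, $\|(K\psi)''\|_\infty\le R\|\psi''\|_\infty+2\rho(T)\|\psi\|_\infty$. By induction and \eqref{eq:F},
\[
\|K^jF\|_\infty+\|(K^jF)''\|_\infty\le C(1+j)R^j,\qquad j\ge0.
\]
The assumption $\kappa<1+\alpha$ means that $\lambda_0R<1$. So we can sum the series $v=\sum_{j\ge0}(-\lambda K)^jF$, together with its second derivative, uniformly in $n$. We conclude that
\begin{equation}\label{eq:W2}
v\in\cD(A),\qquad\|v\|_{W^{2,\infty}(\R)}\le C.
\end{equation}

\medskip\noindent
\emph{Step 4. The local behavior of $v$ and $\theta$.}
Consider
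\[
\int_De^{-|x-x_0|}\big((v-1)^2+(F-\kappa)^2\big)\,dx.
\]
Its average over $x_0\in[L/4,3L/4]$ is at most $4(\|v-1\|^2+\|F-\kappa\|^2)/L$, which tends to zero. Choose $x_0$ in this interval at which the integral is at most its average, and move the origin to $x_0$. The translated domains exhaust $\R$, and $v\to1$, $F\to\kappa$ in $L^2_{\rm loc}(\R)$.

From now on, $o(1)$ denotes a sequence that is bounded in $L^\infty(\R)$ and tends to zero in $L^\infty(I)$ for every bounded interval $I$. By \eqref{eq:F}, \eqref{eq:W2} and the Arzel\`a--Ascoli theorem,
\[
v=1+o(1),\qquad v'=o(1),\qquad F=\kappa+o(1),\qquad F''=o(1),
\]
and $v''\to0$ weakly$^*$ in $L^\infty(\R)$.

If $\psi_n\to\psi$ weakly$^*$ in $L^\infty(\R)$ and $k\in L^1(\R)$, then $k*\psi_n=k*\psi+o(1)$. Indeed, these convolutions are uniformly bounded, equicontinuous and pointwise convergent. Since $\varphi(s)=g_s*v$ and $\varphi'''(s)=g_s'*v''$, we get, for each fixed $s>0$,
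\begin{equation}\label{eq:phi}
\varphi(s)=1+o(1),\qquad\varphi'(s),\ \varphi''(s),\ \varphi'''(s)=o(1).
\end{equation}
Moreover, \eqref{eq:W2} gives
\begin{equation}\label{eq:dom}
|\varphi|+|\varphi'|+|\varphi''|\le C,\qquad|\varphi'''|\le Cs^{-1/2}.
\end{equation}
These bounds justify differentiation under the integral sign and dominated convergence in all the $s$-integrals below.

We may assume $\theta\to\bar\theta$ weakly$^*$ in $L^\infty(\R)$. Let $k=\int_0^T\rho(s)g_s\,ds$, an integrable function of mass $R$. By \eqref{eq:phi},
\[
Kv=\int_0^T\rho(s)\,g_s*(\theta\varphi(s))\,ds=k*\bar\theta+o(1).
\]
Passing to the limit in \eqref{eq:v} gives $\lambda_0\,k*\bar\theta=\kappa-1$, that is, $k*(\bar\theta-\alpha)=0$. The Fourier transform $\hat k(\xi)=\int_0^T\rho(s)e^{-s\xi^2}ds$ has no real zero. By Wiener's Tauberian theorem, the translates of $k$ span a dense subspace of $L^1(\R)$. Hence $\bar\theta=\alpha$.

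Using \eqref{eq:phi} again, we find
\[
Qv=\alpha\Big(\rho(T)-\int_0^T\dot\rho\,ds\Big)+o(1)=\alpha+o(1),\qquad
K(v'')=\int_0^T\rho(s)\,g_s*(\theta\varphi''(s))\,ds=o(1).
\]
Therefore \eqref{eq:v} and \eqref{eq:lyap} give
\begin{equation}\label{eq:v2}
v''=F''+\lambda\big(K(v'')+\theta v-Qv\big)=\lambda_0(\theta-\alpha)+o(1).
\end{equation}

\medskip\noindent
\emph{Step 5. A fourth order equation for $h$.}
The heat equation gives $(\varphi^2)''=2(\varphi')^2+\partial_s(\varphi^2)$. Integrating against $\rho$,
\[
h''=-v^2+\rho(T)\varphi(T)^2+\int_0^T\big[2\rho\,(\varphi')^2-\dot\rho\,\varphi^2\big]\,ds.
\]
By \eqref{eq:W2} and \eqref{eq:dom} we can differentiate twice more. Thus $h\in W^{4,\infty}(\R)$ and
\[
h''''=-2vv''-2(v')^2+\rho(T)\big(\varphi(T)^2\big)''
+\int_0^T\Big[4\rho\big((\varphi'')^2+\varphi'\varphi'''\big)-\dot\rho\,(\varphi^2)''\Big]\,ds.
\]
Every term after the first is $o(1)$, by $v'=o(1)$, \eqref{eq:phi} and \eqref{eq:dom}. Together with \eqref{eq:v2} and the definition of $h$, this yields
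\begin{equation}\label{eq:h}
h=R+o(1),\qquad h''''=-2\lambda_0(\theta-\alpha)+o(1).
\end{equation}

\medskip\noindent
\emph{Step 6. The function $h$ is constant on $[-1,1]$.}
By condition (d) there is a number $c$, depending on $n$, such that $\theta=1$ a.e.\ on $\{h>c\}$ and $\theta=0$ a.e.\ on $\{h<c\}$. Put $p=h-c$ and $\delta=\lambda_0\min\{\alpha,1-\alpha\}$. For large $n$, the error in the second formula of \eqref{eq:h} is at most $\delta$ on $(-3,3)$. Consequently,
\[
|p''''|\le3\lambda_0,\qquad pp''''\le-\delta|p|\qquad\text{a.e.\ on }(-3,3).
\]
Since $\int_{-3}^3\theta\,dx\to6\alpha\in(0,6)$, the continuous function $p$ is neither positive throughout $[-3,3]$ nor negative throughout. It therefore has a zero there. As $h=R+o(1)$, it follows that $\sup_{[-3,3]}|p|\to0$.

For large $n$, Lemma \ref{lem:core} now applies to $p(x+\cdot)$ for every $x\in[-1,1]$. Hence $p=0$ on $[-1,1]$, and so $h''''=0$ a.e.\ there. By \eqref{eq:h} and $\lambda_0>0$,
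\[
\|\theta-\alpha\|_{L^\infty(-1,1)}\to0.
\]
This is \eqref{eq:goal}, and Theorem \ref{thm:counter} is proved.
\end{proof}

\end{document}
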